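\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\rho}{\varrho}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PRd}{\mathcal P_2(\R^d)}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\W}{\operatorname{W}}
\newcommand{\dd}{\mathop{}\!\mathrm d}

\title{Score alignment, not convexity, makes drifting maps converge}
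\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When the generator can follow its drift field exactly, Gauss--Newton drifting computes the flow map of that field. This map may keep moving even though the generated distribution converges. We show that convexity of the underlying divergence is neither necessary nor sufficient for the map to converge.
First, if the drift is comparable to the difference of the scores and makes an acute angle with it, then almost every particle follows a path of finite length and the flow map converges to a transport map. This holds for every smooth positive target, with no gradient structure and no functional inequality.
Second, for the Kullback--Leibler drift, we bound the mean distance travelled inside a ball using only the initial divergence and the target on that ball. In fixed dimension, this distance stays polynomial when mixing is exponentially slow.
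Third, in every dimension $d\geq2$, we construct a finite divergence, convex along generalized geodesics, whose gradient flow converges to the target while its flow map accumulates at \emph{every} transport map.
\end{abstract}
\maketitle

\section{Introduction}

A drifting model \cite{Deng} learns a target distribution $\gamma$ by repeatedly regressing a generator $f$ onto $f+V\circ f$, where the drift field $V$ depends on $\gamma$ and on the current generated law. Dumont, Lacombe and Vialard \cite{DLV} study Gauss--Newton steps for this regression, which move $f$ along the $L^2$ projection of $V\circ f$ onto the tangent space of the model. For a fully expressive model and small steps, the dynamics to understand is therefore
\begin{equation}\label{eq:flow}
\partial_t f_t=V_t\circ f_t,\qquad f_0=\id .
\end{equation}
Here the source $\rho_0$ is the law of the initial generator, and another latent law amounts to precomposing $f_t$ with a fixed map. Training is meant to return a \emph{map}, so one wants $f_t$ itself to converge. This is stronger than convergence of $\rho_t\coloneqq f_{t*}\rho_0$, because particles can be stirred forever with hardly any effect on their law.

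\begin{definition}[Drift flow]
Let $d\ge2$. A \emph{drift flow} is a family of positive probability densities $\rho_t$ and vector fields $V_t$, both smooth on $[0,\infty)\times\R^d$, such that
\begin{equation}\label{eq:cont}
\partial_t\rho_t+\Div(\rho_tV_t)=0,\qquad \int_0^T\!\!\int|V_t|\dd\rho_t\dd t<\infty\quad\text{for all }T.
\end{equation}
Its \emph{flow map} is the solution of \eqref{eq:flow}. It is defined for all times at $\rho_0$-almost every point, and $f_{t*}\rho_0=\rho_t$ \cite[Prop.~8.1.8]{AGS}.
\end{definition}

\noindent\textbf{The finite-length approach.}
The usual way to obtain a limit map is to show that $(f_t)_t$ has finite length in $L^2(\rho_0)$. This works for the gradient flow of a strongly convex functional. For the Kullback--Leibler (KL) divergence, it works when $\gamma$ satisfies a logarithmic Sobolev inequality with constant $\alpha$, thanks to the estimate of Otto and Villani \cite{OV},
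\begin{equation}\label{eq:OV}
\int_0^\infty\|V_t\|_{\rho_t}\dd t\le\sqrt{2\KL(\rho_0\,|\,\gamma)/\alpha}.
\end{equation}
Limit maps of this kind are studied under convexity assumptions in \cite{KM,FMS}, and are compared with optimal maps in \cite{LS,CS}. The bound \eqref{eq:OV} is void for heavy-tailed targets and exponentially large for multimodal ones. Rates for kernel drifts, at the level of laws, can be found in \cite{SA}. In \cite{DLVMonge}, stirring is excluded by constraining $f_t$ to be the gradient of a convex function.
\smallskip

\noindent\textbf{Two questions.}
Gradient drifts are motivated in \cite[Ex.~1.3]{DLV} by the principle that convexity in the Wasserstein geometry makes the flow map converge. Is this true without \emph{strong} convexity? And, as asked in \cite[Sec.~3]{DLV}, which property of a drift makes its flow map converge when there is no gradient or convexity structure?

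We answer the second question with a pointwise sufficient condition that works for every smooth positive target (Theorem~\ref{thm:aligned}). For the KL drift we also give a local substitute for \eqref{eq:OV} that is free of $\alpha$ (Theorem~\ref{thm:KL}). We then answer the first question in the negative (Theorem~\ref{thm:counter}). All three results concern the idealized dynamics \eqref{eq:flow}, and none concerns a finite network.

\section{Convergence of the flow map without convexity}

In this section $\gamma$ is an arbitrary smooth positive probability density. We write
\[
u_t\coloneqq\rho_t/\gamma,\qquad s_t\coloneqq\nabla\log\gamma-\nabla\log\rho_t=-\nabla u_t/u_t,\qquad J_t\coloneqq\rho_tV_t .
\]

\subsection{Score-aligned drifts}

\begin{definition}[Score alignment]
A drift flow is \emph{score-aligned} if for every $R>0$ there is $\Lambda_R\ge1$ such that
\begin{equation}\label{eq:aligned}
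V_t\cdot s_t\ge\Lambda_R^{-1}|s_t|^2\quad\text{and}\quad|V_t|\le\Lambda_R|s_t|\qquad\text{on }[0,\infty)\times B_R .
\end{equation}
\end{definition}

\begin{example}[Non-gradient drifts]
The KL drift $V_t=s_t$ is score-aligned. So is $V_t=A_ts_t$ for any matrix field $A_t(x)$ that is bounded and coercive on each ball, uniformly in time. The matrix need not be symmetric, and it may depend on the whole history of the training, as an adaptive preconditioner does.
\end{example}

\begin{example}[Csisz\'ar divergences]
The gradient drift of $\int\Psi(u)\dd\gamma$, with $\Psi$ smooth and $\Psi''>0$, is $V_t=u_t\Psi''(u_t)s_t$. It is score-aligned whenever $\log u_t$ is bounded on each ball uniformly in time. By \eqref{eq:mono} below, whose proof only uses $V_t\cdot s_t\ge0$, this holds if $\log u_0$ is bounded.
\end{example}

\begin{theorem}[Score-aligned drifts learn a transport map]\label{thm:aligned}
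For every score-aligned drift flow, $\rho_t\to\gamma$ in total variation. For $\rho_0$-almost every $x$, the path $t\mapsto f_t(x)$ has finite length, and the limit map satisfies $f_{\infty*}\rho_0=\gamma$. If moreover $\rho_t\to\gamma$ in $\PRd$, then $f_t\to f_\infty$ in $L^2(\rho_0)$.
\end{theorem}

The dissipation of a smooth Csisz\'ar divergence is quadratic in the drift, and a square-integrable speed does not give a finite length. We use instead the Gini mean difference $\iint|u_t(x)-u_t(y)|\dd\gamma\dd\gamma$, which is homogeneous of degree one. Sums of sorted values play this role for finite consensus systems in \cite{HT}, and for homogeneous Markov chains a related summability follows from coupling \cite[Ch.~14]{MT}. The treatment of level sets below goes back to \cite{Talenti}.

\begin{lemma}[Local oscillations are summable]\label{lem:gini}
Consider a score-aligned drift flow. Let $w(t,x,y)\coloneqq u_t(x)-u_t(y)$ and $Q_n\coloneqq(n,n+1)\times B_R\times B_R$. Then
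\[
\sum_{n\ge1}\Big(\sup_{Q_n}|w|+\|\nabla w\|_{L^2(Q_n)}\Big)\le C,
\]
where $C$ depends only on $d$, $R$, $\Lambda_{2R}$ and the restriction of $\gamma$ to $B_{2R}$.
\end{lemma}

\begin{proof}
Put $B\coloneqq B_{2R}$ and $\Lambda\coloneqq\Lambda_{2R}$. By \eqref{eq:aligned}, $J\cdot\nabla u\le0$ everywhere, and
\begin{equation}\label{eq:structure}
-J\cdot\nabla u\ge\Lambda^{-1}\gamma|\nabla u|^2,\qquad|J|\le\Lambda\gamma|\nabla u|\qquad\text{on }B.
\end{equation}

\emph{Step 1: dissipation.} Let $\Phi$ be smooth, even and convex with $0\le\Phi(z)\le|z|$, so that $|\Phi'|\le1$. Let $\chi_j\in C_c^\infty$ be nonnegative cutoffs increasing to $1$, with $|\nabla\chi_j|\le1/j$. By \eqref{eq:cont} and the symmetry in $(x,y)$,
\begin{multline*}
\frac{\dd}{\dd t}\iint\Phi(w)\chi_j(x)\chi_j(y)\dd\gamma(x)\dd\gamma(y)\\
=2\iint J(x)\cdot\big[\Phi''(w)\nabla u(x)\chi_j(x)+\Phi'(w)\nabla\chi_j(x)\big]\chi_j(y)\dd x\dd\gamma(y).
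\end{multline*}
The integral on the left is nonnegative, and is at most $2$ at time $0$. On a bounded time interval, the term with $\nabla\chi_j$ disappears as $j\to\infty$, by \eqref{eq:cont}. Hence
\[
\int_0^\infty\!\!\iint\Phi''(w)\,|J\cdot\nabla u|(x)\dd x\dd\gamma(y)\dd t\le1 .
\]
Choose $\Phi$ with $\Phi''\ge1/(2\eps)$ on $[-\eps,\eps]$. By \eqref{eq:structure}, the function
\[
D_\eps(t)\coloneqq\frac1\eps\iint_{B\times B}\mathbf 1_{\{|w|\le\eps\}}|\nabla u_t(x)|^2\dd x\dd y
\]
has integral at most $C$ over $[0,\infty)$. By Fatou's lemma, so does $D\coloneqq\liminf_{n}D_{1/n}$.

\emph{Step 2: level sets.} Fix $t$ and let $m$ be a median of $u=u_t$ for the Lebesgue measure on $B$. All level sets below are taken in $B$. For $j\ge0$, let $S_j\coloneqq\{m+j\eps<u\le m+(j+1)\eps\}$. The function $\min((u-m-j\eps)_+,\eps)$ vanishes on at least half of $B$, so the $L^1$ Poincar\'e inequality gives $\int_{S_j}|\nabla u|\ge c\eps|\{u>m+(j+1)\eps\}|$. Since $|w|\le\eps$ on $S_j\times S_j$, for every $\ell>0$,
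\[
D_\eps(t)\ge\frac1\eps\sum_j|S_j|\int_{S_j}|\nabla u|^2\ge\frac1\eps\sum_j\Big(\int_{S_j}|\nabla u|\Big)^2\ge c^2\eps\lfloor\ell/\eps\rfloor\,|\{u>m+\ell\}|^2 .
\]
The same holds for $-u$, so $|\{|u-m|>\ell\}|\le C\min(1,\sqrt{D(t)/\ell})$. Integrating against $\ell^{-2/3}\dd\ell$ gives $\int_B|u-m|^{1/3}\le CD(t)^{1/3}$, and the same bound follows for $\iint_{B\times B}|w|^{1/3}$. By Jensen's inequality in time,
\begin{equation}\label{eq:third}
\|w\|_{L^{1/3}((n-1,n+1)\times B\times B)}\le C\int_{n-1}^{n+1}D(t)\dd t .
\end{equation}

\emph{Step 3: regularity.} Let $\Gamma\coloneqq\gamma\otimes\gamma$ and $a\coloneqq(-J(x)/\gamma(x),\,J(y)/\gamma(y))$. Then $\Gamma\partial_tw=\Div(\Gamma a)$ in $\R^{2d}$. With $z\coloneqq\nabla w$, \eqref{eq:structure} gives $a\cdot z\ge|z|^2/\Lambda$ and $|a|\le\Lambda|z|$ on $B\times B$. Thus $a=\mathbf Az$ for the bounded coercive matrix
\[
\mathbf A\coloneqq|z|^{-2}\big((a\cdot z)I+a\otimes z-z\otimes a\big),
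\]
which we take equal to $I$ where $z=0$. It follows that $\partial_tw=\Div(\mathbf A\nabla w)+\nabla\log\Gamma\cdot\mathbf A\nabla w$. Moser's estimate \ref{q:moser} of Appendix~\ref{app:proofs}, with $p=1/3$, bounds the $n$-th term of the series by a constant times \eqref{eq:third}. Summing over $n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aligned}]
The computation of Step 1, done in one variable, shows that
\begin{equation}\label{eq:mono}
\int\Psi(u_t)\dd\gamma\le\int\Psi(u_0)\dd\gamma\qquad\text{for every convex Lipschitz }\Psi .
\end{equation}
Hence $\rho_t(B_R^c)\le M\gamma(B_R^c)+\int(u_0-M)_+\dd\gamma$ for every $M>0$, and $(\rho_t)_t$ is tight. Moreover,
\[
\int|u_t-1|\dd\gamma\le\iint|w|\dd\gamma\dd\gamma\le\sup_{B_R\times B_R}|w(t,\cdot,\cdot)|+2\rho_t(B_R^c)+2\gamma(B_R^c).
\]
By Lemma~\ref{lem:gini}, $\rho_t\to\gamma$ in total variation.

The mean length of the part of a path lying in $B_R$ is $\int_0^\infty\!\int_{B_R}|J_t|\dd x\dd t$. It is finite by \eqref{eq:cont}, \eqref{eq:structure} and Lemma~\ref{lem:gini}. So almost every path has finite length in every ball. If such a path visits $B_R$ at arbitrarily late times, it crosses the annulus $B_{R+1}\setminus B_R$ only finitely often. It is then bounded, and has finite length. The remaining paths tend to infinity, and they form a null set by tightness. Therefore $f_t\to f_\infty$ almost everywhere, and $f_{\infty*}\rho_0=\gamma$. If the second moments converge, so do the norms $\|f_t\|_{\rho_0}$, which gives convergence in $L^2(\rho_0)$.
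\end{proof}

\begin{remark}[Neither inequality in \eqref{eq:aligned} can be dropped]
Take $d=2$ and two distinct centered isotropic Gaussians $\rho_0,\gamma$. The drift $s_t+x^\perp$ satisfies only the first inequality, and the drift $s_t^\perp$ satisfies only the second. In both cases the particles turn around the origin forever.
\end{remark}

\subsection{The KL drift}
Let $\rho_0$ be smooth and positive, with $H\coloneqq\KL(\rho_0\,|\,\gamma)<\infty$. Let $(P_t)_t$ be the symmetric Markov semigroup of the form $\cE(a,b)\coloneqq\int\nabla a\cdot\nabla b\dd\gamma$ on $H^1(\gamma)$. The \emph{KL flow} is given by $u_t=P_tu_0$ and $V_t=s_t$, so that $J_t=-\gamma\nabla u_t$. It is smooth and positive by local parabolic theory. It is a drift flow because of the entropy dissipation inequality
\begin{equation}\label{eq:EDI}
\int_0^\infty\!\!\int\frac{|\nabla u_t|^2}{u_t}\dd\gamma\dd t\le H .
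\end{equation}

\begin{theorem}[Paths of the KL flow are short]\label{thm:KL}
The flow map of the KL flow converges in $C^\infty_{\rm loc}$, on an open set of full measure, to a smooth embedding that pushes $\rho_0$ onto $\gamma$. Moreover, for every ball $B$ of radius $r$, the mean distance travelled in $B$ satisfies
\begin{equation}\label{eq:length}
\int_0^\infty\!\!\int_B|V_t|\dd\rho_t\dd t\le C_d\,r\,\sqrt{\kappa}\,\big(H+\sqrt H\big),\qquad\kappa\coloneqq\frac{\sup_B\gamma}{\inf_B\gamma},
\end{equation}
where $C_d$ depends only on the dimension.
\end{theorem}

\begin{remark}[Multimodal targets]
Suppose that $|\nabla\log\gamma|\le L$ on $B_{2R}$. Covering $B_R$ by balls of radius $\min(R,1/L)$ bounds the mean distance travelled in $B_R$ by
\[
C_d\,R\,(1+RL)^{d-1}\big(H+\sqrt H\big).
\]
For a Gaussian source and $\gamma\propto e^{-U/\eps}$, where $U$ has quadratic growth and several wells, this is $O(\eps^{-d})$. The right-hand side of \eqref{eq:OV} is then exponential in $1/\eps$.
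\end{remark}

We prove \eqref{eq:length} by writing the flux in $B$ as the time derivative of a bounded vector-valued observable. Its variation is controlled by a Bellman function, as in the bilinear embeddings of \cite{CD}. Uniform convexity enters as it does in vector-valued Littlewood--Paley theory \cite{Xu}.

\begin{proof}
Let $q\coloneqq2d$ and $p\coloneqq q/(q-1)$. The $L^p$ and $L^q$ norms of vector fields on $B$ are taken for the Lebesgue measure on $B\times\{1,\dots,d\}$, so that they are dual to each other.

\emph{Step 1: bounded potentials.} For $\xi\in L^q(B)$, the Riesz theorem gives a unique $g_\xi\in H^1_{\rm loc}(\R^d)$ with $\nabla g_\xi\in L^2(\gamma)$ and $\int_Bg_\xi\dd x=0$ such that
\begin{equation}\label{eq:riesz}
\cE(g_\xi,a)=\int_B\xi\cdot\nabla a\dd\gamma\qquad\text{for all }a\in H^1_{\rm loc}\text{ with }\nabla a\in L^2(\gamma).
\end{equation}
Write $g=g_\xi$ and $A_k\coloneqq B\cap\{g>k\}$. Testing with $(g-k)_+$ gives
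\begin{equation}\label{eq:cacc}
\int_{\{g>k\}}|\nabla g|^2\dd\gamma\le\int_{A_k}|\xi|^2\dd\gamma .
\end{equation}
Let $m$ be a median of $g$ on $B$. For $l>k\ge m$, the Sobolev--Poincar\'e and H\"older inequalities yield
\[
(l-k)|A_l|^{1-1/d}\le C_d\int_{A_k}|\nabla g|\dd x\le C_d\sqrt\kappa\,\|\xi\|_q|A_k|^{1-1/q}.
\]
Since $q>d$, Stampacchia's lemma \ref{q:stamp} gives $|A_k|=0$ for $k=m+C_d\sqrt\kappa|B|^{1/d-1/q}\|\xi\|_q$. By \eqref{eq:cacc}, $(g-k)_+$ is then constant on the whole of $\R^d$, hence zero. Arguing likewise for $-g$, we get
\[
\|g_\xi\|_{L^\infty(\R^d)}\le M\|\xi\|_q,\qquad M\coloneqq C_d\sqrt\kappa\,|B|^{1/d-1/q}.
\]

\emph{Step 2: the observable.} Assume for now that $\log u_0$ is bounded; its smoothness will not be used. Fix a finite partition of $B$. Let $X$ be the space of fields that are constant on its cells, and let $\Pi$ be the averaging projection onto $X$. Define $G:\R^d\to X$ by requiring $\int_BG(z)\cdot\xi=g_\xi(z)$ for all $\xi\in X$, and put $G_t\coloneqq P_tG$. By Step 1, $\|G_t(z)\|_p\le M$. By \eqref{eq:riesz} and the symmetry of $P_t$,
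\[
\int_BJ_{2t}\cdot\xi\dd x=-\cE(u_{2t},g_\xi)=-\cE(u_t,P_tg_\xi),\qquad\text{that is,}\qquad\Pi J_{2t}=-\sum_j\int\partial_ju_t\,\partial_jG_t\dd\gamma .
\]
Set $|DG_t|^2\coloneqq\sum_j\|\partial_jG_t\|_p^2$ and
\[
Y\coloneqq\int_0^\infty\!\!\int u_t|DG_t|^2\dd\gamma\dd t,\qquad Z\coloneqq\int_0^\infty\!\!\int|\nabla u_t||DG_t|\dd\gamma\dd t .
\]
Then $\int_0^\infty\|\Pi J_t\|_p\dd t\le2Z$. The quantity $Y$ is finite because $u$ and $G$ are bounded, and $Z^2\le HY$ by \eqref{eq:EDI}.

\emph{Step 3: the Bellman function.} Let $N\ge0$ be a fine mollification of $\|\cdot\|_p^2$ on $X$. By \ref{q:bcl}, $N''[v,v]\ge2(p-1)\|v\|_p^2$. On the ball of radius $M$ we have $N\le2M^2$ and $|N'[v]|\le3M\|v\|_p$. For $t>0$, both $u_t$ and $G_t$ are bounded and lie in the domain of the generator, so
\[
\frac{\dd}{\dd t}\int u_tN(G_t)\dd\gamma=-\sum_j\int\Big(2\,\partial_ju_t\,N'(G_t)[\partial_jG_t]+u_tN''(G_t)[\partial_jG_t,\partial_jG_t]\Big)\dd\gamma .
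\]
Integrating in time gives $(p-1)Y\le M^2+3MZ$. Thus $Z^2\le(2d-1)H(M^2+3MZ)$, and so $Z\le C_dM(H+\sqrt H)$. We refine the partition, apply Fatou's lemma, and use $\|J_t\|_{L^1(B)}\le C_d|B|^{1/q}\|J_t\|_p$. This gives \eqref{eq:length}.

For a general $u_0$, truncate it to $[1/n,n]$ and normalize. The entropies converge to $H$, the solutions converge in $L^1(\gamma)$, and $\int_B|\nabla u_t|\dd\gamma$ is lower semicontinuous for this convergence. So \eqref{eq:length} passes to the limit.

\emph{Step 4: smooth convergence.} The function $w$ of Lemma~\ref{lem:gini} now solves a parabolic equation with smooth, time-independent coefficients. Moreover $u_t\to1$ locally uniformly, by that lemma and Theorem~\ref{thm:aligned}. Interior estimates therefore give $\int_0^\infty\|V_t\|_{C^k(B_R)}\dd t<\infty$ for all $k$ and $R$. Consequently the set of points with a bounded global path is open, and it has full measure by Theorem~\ref{thm:aligned}. On this set, Gr\"onwall's lemma gives the convergence of all derivatives of $f_t$. It also gives $|f_t(x)-f_t(y)|\ge c_R|x-y|$ for any two paths contained in $B_R$, so the limit is an embedding.
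\end{proof}

\section{Divergence of the flow map under convexity}

A drift flow in $\PRd$ with $\|V_t\|_{\rho_t}$ locally bounded is the \emph{gradient flow} of a geodesically convex functional $F$ when $V_t$ is a gradient and
\begin{equation}\label{eq:GF}
F(\mu)\ge F(\rho_t)-\int V_t\cdot(T_{\rho_t}^\mu-\id)\dd\rho_t\qquad\text{for all }t\ge0,\ \mu\in\PRd,
\end{equation}
where $T_\rho^\mu$ is the optimal map. There is at most one such curve from a given source \cite[Th.~11.1.4]{AGS}.

\begin{theorem}[A convex divergence whose flow map approaches every transport map]\label{thm:counter}
For every $d\ge2$, there exist positive $C^2$ densities $\rho_0,\gamma\in\PRd$ and a functional $F:\PRd\to[0,\infty)$ such that:
\begin{enumerate}[(i)]
\item $F$ is lower semicontinuous, vanishes exactly at $\gamma$, and is convex both along generalized geodesics and along mixtures;
\item the gradient flow of $F$ from $\rho_0$ is a drift flow, and converges to $\gamma$ in $\W_2$ and in total variation;
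\item the set of limit points in $L^2(\rho_0)$ of its flow map, as $t\to\infty$, is $\{f:f_*\rho_0=\gamma\}$.
\end{enumerate}
\end{theorem}

In particular, $f\mapsto F(f_*\rho_0)$ is convex on the cone of gradients of convex functions, which is the convexity used in \cite{DLVMonge,DLV}. The phenomenon differs from Baillon's Hilbertian counterexample \cite{Baillon}, since here the gradient flow itself converges strongly.

We build the curve first and the functional afterwards, as is done in finite dimension in \cite{DCL,BP}. Brackets of gradient fields need not be gradients, which is the origin of the curvature of the Wasserstein space \cite{Otto}. Small loops of measures can therefore rearrange the particles. A gradient flow cannot make a loop, so we run the loops alongside a monotone contraction of the tail, which acts as a clock. At high frequency, the loops are so small that the progress of the clock outweighs them.

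\subsection{The ingredients}
We use the notation
\[
\delta_t\coloneqq(1+t)^{-21/20},\qquad\Delta_{s,t}\coloneqq\min(1,|s-t|),\qquad U_\rho\coloneqq\rho^{-1/(d+1)} .
\]
Write $\mu=\mu_{\rm ac}\dd x+\mu_{\rm s}$ for the Lebesgue decomposition. The internal energy
\[
\cH(\mu)\coloneqq-\frac{d+1}d\int\mu_{\rm ac}^{d/(d+1)}\dd x
\]
is finite and lower semicontinuous on $\PRd$. It is convex along mixtures and along generalized geodesics \cite{McCann}, \cite[Sec.~9.3]{AGS}. For a positive density $\rho\in\PRd$ with $U_\rho\le C(1+|x|^2)$, its Bregman divergence is
\begin{equation}\label{eq:bregman}
\cB(\mu\,|\,\rho)\coloneqq\cH(\mu)-\cH(\rho)+\int U_\rho\dd(\mu-\rho)=\int U_\rho\,\beta(\mu_{\rm ac}/\rho)\dd\rho+\int U_\rho\dd\mu_{\rm s}.
\end{equation}
Here $\beta(z)\coloneqq z-1-\frac{d+1}d(z^{d/(d+1)}-1)$ satisfies $0<\beta(z)\le C(z-1)^2$ for $z\ne1$. If in addition $U_\rho$ is smooth and convex, one has the classical tangent inequality
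\begin{equation}\label{eq:tangent}
\cH(\mu)\ge\cH(\rho)-\int\nabla U_\rho\cdot(T_\rho^\mu-\id)\dd\rho .
\end{equation}
The proofs of \eqref{eq:tangent} and of Lemmas~\ref{lem:clock}, \ref{lem:dense} and~\ref{lem:weights} are in Appendix~\ref{app:proofs}.

\begin{lemma}[The clock]\label{lem:clock}
There are a smooth positive density $\rho_0\in\PRd$ with $U_{\rho_0}\le C(1+|x|^2)$, a smooth function $\bar h_t(x)$ that is convex and nonconstant in $x$, and a constant $c_0>0$ with the following properties. Let $\bar f_t$ be the flow of $-\nabla\bar h_t$ and $\bar\rho_t\coloneqq\bar f_{t*}\rho_0$.
\begin{enumerate}[(a)]
\item $0\le\bar h_t\le|x|^2$, $\bar h_t=0$ on $B_{e^t}$, and $\int(\bar h_t+|\nabla\bar h_t|^2)\dd\rho_0\le C\delta_t$. Both $\nabla\bar h_t$ and $\partial_t\nabla\bar h_t$ are bounded on bounded time intervals.
\item $\frac34\le\bar\rho_t/\rho_0\le\frac54$, and $D^2U_{\bar\rho_t}$ is everywhere positive definite.
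\item For $t\le s$,
\[
\int\bar h_t\dd(\bar\rho_s-\bar\rho_t)\le-3c_0\delta_t\Delta_{s,t},\qquad\int U_{\rho_0}\frac{(\bar\rho_s-\bar\rho_t)^2}{\rho_0}\dd x\le Ce^{-t/2}\Delta_{s,t}^2 .
\]
\item $\bar f_t$ converges in $L^2(\rho_0)$ to a smooth diffeomorphism $\bar f_\infty$, and $\bar\rho_\infty=\bar\rho_t$ on $B_{e^t}$.
\end{enumerate}
\end{lemma}

For a smooth positive density $\nu$, let $\cG(\nu)$ be the set of finite compositions of time-one flows $e^\xi$ of fields $\xi\in C_c^\infty$ with $\Div(\nu\xi)=0$. These maps preserve $\nu$. The next lemma is a consequence of \cite{BG}.

\begin{lemma}[Density of incompressible flows]\label{lem:dense}
Let $\nu\in\PRd$ be smooth and positive, and let $f\in L^2(\nu)$. Then $\inf_{S\in\cG(\nu)}\|S-f\|_\nu=\W_2(\nu,f_*\nu)$.
\end{lemma}

The main step is to reproduce such a map with gradient fields, in time $N$ and at a speed much smaller than $N^{-1/2}$. We use oscillations of the type introduced by Nash \cite{Nash}.

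\begin{lemma}[Stirring with small gradients]\label{lem:stir}
Let $S=e^{\xi_n}\circ\dots\circ e^{\xi_1}\in\cG(\nu)$, with the $\xi_i$ supported in an open ball $B$. For every large multiple $N$ of $n$, there is $h\in C_c^\infty((0,N)\times B)$ such that the flow $\psi_t$ of $-\nabla h_t$ and the functions $v_t\coloneqq\psi_{t*}\nu-\nu$ satisfy
\begin{gather*}
|h|+|\nabla h|\le CN^{-11/20},\qquad|D^2h|\le CN^{-9/20},\qquad\|\psi_N-S\|_\infty\le CN^{-3/5},\\
\|v_t\|_{C^2}\le CN^{-1/4},\qquad|v_s-v_t|\le CN^{-9/20}\Delta_{s,t},\qquad\Big|\int h_t(v_s-v_t)\dd x\Big|\le CN^{-11/10}\Delta_{s,t},
\end{gather*}
with $C$ independent of $N$, $s$ and $t$.
\end{lemma}

\begin{proof}
Let $\xi=(\xi^1,\dots,\xi^d)$ be one of the fields $n\xi_i$, and let $\chi\in C_c^\infty(B)$ equal $1$ near its support. Put $\omega\coloneqq N^{1/10}$ and, for $1\le j\le d$,
\begin{align*}
a_j&\coloneqq\omega^{-3/2}\xi^j\sin(\omega x_j),&b_j&\coloneqq-\omega^{-3/2}\chi\cos(\omega x_j),\\
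a_{d+j}&\coloneqq\omega^{-3/2}\xi^j\cos(\omega x_j),&b_{d+j}&\coloneqq\omega^{-3/2}\chi\sin(\omega x_j).
\end{align*}
Differentiation gives the exact identity $D^2b_j\nabla a_j+D^2b_{d+j}\nabla a_{d+j}=\xi^je_j$. With $[X,Y]\coloneqq DY\,X-DX\,Y$, one has $[\nabla a,\nabla b]=2D^2b\nabla a-\nabla(\nabla a\cdot\nabla b)$. Therefore
\[
\sum_{j=1}^{2d}[\nabla a_j,\nabla b_j]+\nabla c=2\xi,\qquad c\coloneqq\sum_{j=1}^{2d}\nabla a_j\cdot\nabla b_j .
\]
Let $H_\eps$ be the composition of $e^{\eps^2\nabla c}$ and of the $2d$ commutators $e^{-\eps\nabla b_j}\circ e^{-\eps\nabla a_j}\circ e^{\eps\nabla b_j}\circ e^{\eps\nabla a_j}$. Its Taylor expansion is $\id+2\eps^2\xi+\eps^3\zeta+O(\eps^4)$ for some field $\zeta$. The cubic terms cancel in $H_{-\eps}\circ H_\eps$, which thus agrees with $e^{4\eps^2\xi}$ up to order three. Take $\eps\coloneqq(4N)^{-1/2}$. Running the successive factors with fixed smooth time profiles realizes $H_{-\eps}\circ H_\eps$ as the flow of a gradient field during one unit of time, which we call a period.

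To track the dependence on $\omega$, use the variable $y=\omega x$ and put $\tilde\eps\coloneqq\eps\omega^{1/2}=N^{-9/20}/2$. The fields $\eps\nabla a_j$ and $\eps\nabla b_j$ become $\tilde\eps$ times fields that are bounded in every $C^k$, uniformly in $\omega$. The fields $\eps^2\nabla c$ and $\eps^2\xi$ become $\tilde\eps^2$ times such fields. So the Taylor remainder is $O(\tilde\eps^4)$ in $C^3$. Going back to $x$ multiplies the $k$-th derivative of a displacement by $\omega^{k-1}$. This gives the bounds on $h$, and
\[
\|H_{-\eps}\circ H_\eps-e^{\xi/N}\|_{C^3}\le C\tilde\eps^4\omega^2\le CN^{-8/5}.
\]
It also shows that the flow over part of a period is within $C\tilde\eps\omega^{k-1}$ of the identity in $C^k$, for $0\le k\le3$.

Run $N/n$ periods for each of $n\xi_1,\dots,n\xi_n$ in turn. Let $S_m$ be the composition of the first $m$ corresponding maps $e^{\xi/N}$. It preserves $\nu$, it is uniformly smooth together with its inverse, and $S_N=S$. Since $e^{\xi/N}-\id=O(1/N)$ in $C^4$, the errors $r_m\coloneqq\|\psi_m-S_m\|_{C^3}$ satisfy
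\[
r_{m+1}\le(1+C/N)\,r_m+CN^{-8/5}\qquad\text{as long as }r_m\le1 .
\]
Hence $r_m\le CN^{-3/5}$ for all $m\le N$.

For $t\in[m,m+1]$, we have $\psi_{t*}\nu=\Xi_{t*}\nu$ with $\Xi_t\coloneqq\psi_t\circ S_m^{-1}$. By the above, $\Xi_t-\id$ is supported in $B$ and is $O(N^{-11/20})$ in $C^0$, $O(N^{-9/20})$ in $C^1$ and $O(N^{-1/4})$ in $C^3$. The change of variables formula gives the last three estimates with $1$ in place of $\Delta_{s,t}$. The versions with $|s-t|$ follow from $\partial_sv_s=\Div((\nu+v_s)\nabla h_s)$ and the bounds on $h$.
\end{proof}

The last lemma turns a family of supporting functionals into a single one.

\begin{lemma}[Choice of weights]\label{lem:weights}
Let $\sigma,m:[0,\infty)\to(0,\infty)$ be continuous, with $\sigma$ bounded, and let $K$ be locally bounded. Suppose that
\[
e(t,s)\le-m(t)\Delta_{s,t}\ \ \text{for }s\ge t,\qquad e(t,s)\le-\int_t^s\sigma+K(t)(s-t)^2\ \ \text{for }0\le s\le t+1 .
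\]
Then there is a smooth $\lambda$ with $0<\lambda(t)\le e^{-t}$ such that $\lambda(t)e(t,s)\le-\int_t^s\lambda\sigma$ for all $s,t\ge0$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:counter}}
Take $\rho_0$ and $\bar h$ from Lemma~\ref{lem:clock}. Put $\Theta_t\coloneqq\theta(1+t)^{-1/4}$. The constant $\theta>0$ is specified in Step 2, and depends only on the clock. Let $(\phi_k)_{k\ge1}$ be a sequence that has every element of $L^2(\rho_0)$ as a limit point.
\smallskip

\emph{Step 1: the curve.} We construct $h_t=\bar h_t+\sum_kh^k_t$ by induction. The term $h^k$ is supported in $(N_k,2N_k)\times B_{r_k}$, where the radii $r_k\ge1$ increase, $N_0\coloneqq0$, and
\[
N_k>T_k\coloneqq\max(2N_{k-1},\log r_k).
\]
Each stirring thus takes place in a ball where the clock has already stopped. Hence the flow of $-\nabla h_t$ factors as $f_t=\psi_t\circ\bar f_t$, where $\psi_t$ is the flow of $-\sum_k\nabla h_t^k$. We set $\rho_t\coloneqq f_{t*}\rho_0$.

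Suppose that the first $k-1$ terms are chosen. Let $g_k\coloneqq\psi_{2N_{k-1}}\circ\bar f_\infty$ and $\gamma_k\coloneqq g_{k*}\rho_0$. Lemma~\ref{lem:dense}, applied to $\phi_k\circ g_k^{-1}$, gives $S_k\in\cG(\gamma_k)$ with
\[
\|S_k\circ g_k-\phi_k\|_{\rho_0}\le\W_2(\gamma_k,\phi_{k*}\rho_0)+1/k .
\]
Choose $r_k$ so that $B_{r_k}$ contains the supports of the fields defining $S_k$. Apply Lemma~\ref{lem:stir} with $\nu=\gamma_k$ and $N=N_k$, and shift time by $N_k$. This defines $h^k$ and $v^k_t$, the latter being zero before time $N_k$ and constant after time $2N_k$. Then
\[
\rho_t=\bar\rho_t+\sum_jv_t^j,\qquad\gamma_k=\bar\rho_\infty+\sum_{j<k}v^j_\infty .
\]
We take $N_k$ so large that, for all $0\le t\le s$,
\begin{gather}
\|f_{2N_k}-\phi_k\|_{\rho_0}\le\W_2(\gamma_k,\phi_{k*}\rho_0)+2/k,\label{eq:A}\\
|h_t^k|+|\nabla h^k_t|\le(1+t)^{-1/2},\qquad\|v_t^k\|_{C^2}\le2^{-k},\label{eq:B}\\
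|v_s^k-v_t^k|\le2^{-k-2}(1+t)^{-2/5}\Delta_{s,t}\,\rho_0,\label{eq:C}\\
\Big|\int h_t(v_s^k-v_t^k)\dd x\Big|\le2^{-k}c_0\delta_t\Delta_{s,t},\label{eq:D}\\
D^2U_{\rho_t}>0\quad\text{and}\quad\Theta_tU_{\rho_t}+h_t\text{ is convex},\qquad\text{if }t\le2N_k.\label{eq:E}
\end{gather}
Let us check that this is possible.
\begin{itemize}
\item Condition \eqref{eq:A} holds because $f_{2N_k}\to S_k\circ g_k$ in $L^2(\rho_0)$ as $N_k\to\infty$.
\item Conditions \eqref{eq:B} and \eqref{eq:C} only involve times $t\le2N_k$. They follow from Lemma~\ref{lem:stir}, since $11/20>1/2$ and $9/20>2/5$.
\item Condition \eqref{eq:D} is trivial for $t\ge2N_k$. For $t\in[N_k,2N_k]$ we have $h_t=h_t^k$ on $B_{r_k}$, and we use $11/10>21/20$. For $t\in[T_k,N_k]$, $h_t$ vanishes on $B_{r_k}$. For $t\le T_k$, it is bounded there independently of $N_k$, and we use the pointwise bound on $v^k_s-v^k_t$.
\item For \eqref{eq:E}, the matrix $D^2U_{\gamma_k}$ is positive definite by induction and Lemma~\ref{lem:clock}(b). As $\|v^k_t\|_{C^2}\to0$, during the $k$-th stirring we have $D^2U_{\rho_t}\ge cI$ on $B_{r_k}$, with $c>0$ independent of $N_k$. Then $c\Theta_t$ dominates $|D^2h^k_t|$, since $9/20>1/4$. Outside $B_{r_k}$ we have $U_{\rho_t}=U_{\bar\rho_t}$ and $h_t=\bar h_t$. Between two stirrings, the density is frozen in the last ball, equals $\bar\rho_t$ outside it, and $h_t=\bar h_t$ is convex.
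\end{itemize}

By \eqref{eq:C} and Lemma~\ref{lem:clock}(b), $\frac12\le\rho_t/\rho_0\le\frac32$, and likewise for $\gamma_k$. Both converge pointwise to $\gamma\coloneqq\bar\rho_\infty+\sum_kv^k_\infty$, which is a positive $C^2$ density. By domination, they converge in total variation and in $\W_2$. So every limit point of $f_t$ pushes $\rho_0$ onto $\gamma$. Conversely, let $f_*\rho_0=\gamma$ and take a subsequence along which $\phi_k\to f$. Along it, the right-hand side of \eqref{eq:A} tends to $0$, and $f_{2N_k}\to f$. It remains to show that, after a change of time, this curve is the gradient flow of a functional satisfying (i).
\smallskip

\emph{Step 2: supporting functionals.} Define
\[
E_t(\mu)\coloneqq\Theta_t\,\cB(\mu\,|\,\rho_t)+\int h_t\dd(\mu-\rho_t).
\]
Up to a constant, this is $\Theta_t\cH(\mu)+\int(\Theta_tU_{\rho_t}+h_t)\dd\mu$, and the potential is convex by \eqref{eq:E}. So $E_t$ is lower semicontinuous, convex along mixtures, and convex along every generalized geodesic along which $\cH$ is convex. By \eqref{eq:tangent},
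\begin{equation}\label{eq:sub}
E_t(\mu)\ge\int\nabla h_t\cdot(T_{\rho_t}^\mu-\id)\dd\rho_t .
\end{equation}
Also, $|E_t(\mu)|\le C\int(1+|x|^2)\dd\mu$ uniformly in $t$.

By \eqref{eq:bregman}, \eqref{eq:C} and Lemma~\ref{lem:clock}(c), for all $s,t\geq0$,
\begin{equation}\label{eq:Bbound}
\cB(\rho_s\,|\,\rho_t)\le C\int U_{\rho_0}\frac{(\rho_s-\rho_t)^2}{\rho_0}\dd x\le C_0\big(1+\min(s,t)\big)^{-4/5}\Delta_{s,t}^2 ,
\end{equation}
where $C_0$ depends only on the clock. We take $\theta\coloneqq c_0/C_0$. Since $\frac14+\frac45=\frac{21}{20}$, we get $\Theta_t\cB(\rho_s\,|\,\rho_t)\le c_0\delta_t\Delta_{s,t}$ for $s\ge t$. For such $s$, the function $\bar\rho_s-\bar\rho_t$ vanishes on the support of $h_t-\bar h_t$. Lemma~\ref{lem:clock}(c) and \eqref{eq:D} therefore give
\[
E_t(\rho_s)\le(c_0-3c_0+c_0)\,\delta_t\Delta_{s,t}=-c_0\delta_t\Delta_{s,t}\qquad\text{for }s\ge t.
\]

The function $\sigma(t)\coloneqq\int|\nabla h_t|^2\dd\rho_t$ is continuous, positive and bounded. On bounded time intervals, $\nabla h_t$ is bounded and Lipschitz in $t$, uniformly in $x$. On such intervals,
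\[
\int h_t\dd(\rho_s-\rho_t)=-\int_t^s\!\!\int\nabla h_t\cdot\nabla h_r\dd\rho_r\dd r=-\int_t^s\sigma+O\big((s-t)^2\big).
\]
Together with \eqref{eq:Bbound}, this shows that $e(t,s)\coloneqq E_t(\rho_s)$ satisfies the assumptions of Lemma~\ref{lem:weights}.
\smallskip

\emph{Step 3: the divergence.} Let $\lambda$ be given by that lemma, and set
\[
\ell(t)\coloneqq\int_t^\infty\lambda\sigma,\qquad F(\mu)\coloneqq\sup_{t\ge0}\big(\ell(t)+\lambda(t)E_t(\mu)\big).
\]
The functional $F$ is finite and inherits the semicontinuity and convexity properties of the $E_t$. Letting $t\to\infty$ shows that $F\ge0$. By Lemma~\ref{lem:weights}, $\ell(t)+\lambda(t)E_t(\rho_s)\le\ell(s)$, with equality at $t=s$. Thus $F(\rho_s)=\ell(s)$, and $F(\gamma)=0$ by lower semicontinuity.

Let $\mu\ne\gamma$. Fatou's lemma in \eqref{eq:bregman} gives $\liminf_t\cB(\mu\,|\,\rho_t)\ge\cB(\mu\,|\,\gamma)>0$. By Lemma~\ref{lem:clock}(a) and \eqref{eq:B}, $\int h_t\dd(\mu-\rho_t)\ge-C(1+t)^{-1/2}$, which is negligible compared with $\Theta_t$. So $E_t(\mu)>0$ for large $t$, and $F(\mu)>0$. This proves (i).

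Finally, \eqref{eq:sub} and $F(\rho_t)=\ell(t)$ give
\[
F(\mu)\ge F(\rho_t)+\lambda(t)\int\nabla h_t\cdot(T_{\rho_t}^\mu-\id)\dd\rho_t .
\]
Let $t(\tau)$ solve $t'=\lambda(t)$ with $t(0)=0$. It is a smooth increasing bijection of $[0,\infty)$. The curve $\tau\mapsto\rho_{t(\tau)}$ has drift $-\lambda(t)\nabla h_t$, so it satisfies \eqref{eq:GF}. Its flow map is $f_{t(\tau)}$, and (ii) and (iii) follow from Step 1.\qed

\section{Conclusion}

\noindent\textbf{Contribution.}
Convexity of a divergence, even along generalized geodesics, puts no restriction in general on the transport maps at which idealized Gauss--Newton drifting can accumulate. Pointwise alignment with the score difference forces convergence to a single transport map, for any smooth positive target and whether or not the drift is a gradient. For the KL drift, the distance travelled in a ball is bounded independently of the mixing time.
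\smallskip

\noindent\textbf{Open questions.}
\emph{Lighter tails.} The source and the target in Theorem~\ref{thm:counter} have no moment of order larger than two, and the clock relies on this. We do not know whether higher moments restore the convergence of the flow map for all finite convex divergences.
\\\emph{Kernel drifts.} The mean-shift fields of \cite{Deng} are nonlocal and need not satisfy \eqref{eq:aligned}. It is open whether their flow maps converge whenever their laws do.
\\\emph{Finite networks.} Projecting a drift onto the tangent space of a network keeps it aligned only on average. It would be useful to know how much of Theorem~\ref{thm:aligned} survives this projection.

\appendix

\section{Notation}

We identify densities with measures. The set $\PRd$ of probability measures with finite second moment carries the quadratic Wasserstein distance $\W_2$. The space $L^2(\nu)$ of square-integrable maps has norm $\|\cdot\|_\nu$, and $f_*\nu$ is the image of $\nu$ under $f$. We write $B_R$ for the centered open ball of radius $R$, $|A|$ for the Lebesgue measure of $A$, and $e_j$ for the coordinate vectors. Positive constants $c,C$ may change from line to line.

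\section{Quoted results and omitted proofs}\label{app:proofs}

\begin{enumerate}[label=(Q\arabic*)]
\item\label{q:moser} \emph{Local boundedness and energy estimate} \cite{Moser}, \cite[Ch.~VI]{Lieberman}. Let $\Omega\Subset\Omega'$ be bounded open sets. Let $w$ be a weak solution of $\partial_tw=\Div(\mathbf A\nabla w)+b\cdot\nabla w$ on $(-1,1)\times\Omega'$, with measurable coefficients satisfying $\mathbf Az\cdot z\ge|z|^2/\Lambda$ and $|\mathbf A|+|b|\le\Lambda$. Then, for every $p>0$,
\[
\sup_{(0,1)\times\Omega}|w|+\|\nabla w\|_{L^2((0,1)\times\Omega)}\le C(p,\Lambda,\Omega,\Omega')\,\|w\|_{L^p((-1,1)\times\Omega')}.
\]
\item\label{q:stamp} \emph{Stampacchia's lemma} \cite[Ch.~II, Lem.~B.1]{KS}. Let $\varphi\ge0$ be nonincreasing, with $\varphi(l)\le(K/(l-k))^a\varphi(k)^b$ for $l>k\ge m$, where $a>0$ and $b>1$. Then $\varphi$ vanishes at $m+2^{b/(b-1)}K\varphi(m)^{(b-1)/a}$.
\item\label{q:bcl} \emph{Uniform convexity} \cite{BCL}. For $1<p\le2$, one has $\|y+v\|_p^2+\|y-v\|_p^2\ge2\|y\|_p^2+2(p-1)\|v\|_p^2$ in any $L^p$ space.
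\item\label{q:bg} \emph{Approximation by incompressible flows} \cite{BG}. For $d\ge2$, every map of $(0,1)^d$ that preserves the Lebesgue measure is an $L^2$ limit of time-one flows of smooth, time-dependent, compactly supported, divergence-free fields.
\end{enumerate}

\begin{proof}[Proof of \eqref{eq:tangent}]
Write $U=U_\rho$ and $T=T_\rho^\mu$, and let $DT\ge0$ be the almost everywhere derivative of $T$. The change of variables formula of \cite{McCann} gives $\int\mu_{\rm ac}^{d/(d+1)}=\int U^{-d}(\det DT)^{1/(d+1)}$. By the arithmetic--geometric mean inequality, $(\det DT)^{1/(d+1)}\le(1+\operatorname{tr}DT)/(d+1)$. Since $\operatorname{tr}DT$ is at most the distributional divergence of $T$,
\[
\cH(\mu)-\cH(\rho)\ge-\frac1d\int U^{-d}(\operatorname{tr}DT-d)\dd x\ge\frac1d\int\nabla(U^{-d})\cdot(T-\id)\dd x=-\int\nabla U\cdot(T-\id)\dd\rho .
\]
The integration by parts is justified by cutoffs. Indeed, $U/(1+|x|)$ and, by convexity, $\nabla U$ grow at most linearly, so they belong to $L^2(\rho)$.
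\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
Let $\rho_0$ be proportional to $z^{-(d+2)/2}(\log z)^{-21/20}$, where $z\coloneqq a+|x|^2$ and $a$ is large. Its second moment is finite. We have $U_{\rho_0}=\Psi(z)$, where $\Psi$ is a multiple of $z^{p/2}$ times a power of $\log z$, and $p\coloneqq\frac{d+2}{d+1}\in(1,\frac43]$. The eigenvalues of $D^2U_{\rho_0}$ are at least
\[
2\Psi'-4z|\Psi''|=\big(p(p-1)+o(1)\big)\Psi/z\qquad\text{as }z\to\infty .
\]
We fix $a$ so large that $D^2U_{\rho_0}\ge c\,(U_{\rho_0}/z)I$. We also have $|\nabla U_{\rho_0}|\le CU_{\rho_0}/\sqrt z$.

Let $g$ be smooth and convex, with $g=0$ on $[0,1]$ and $g'=1$ on $[2,\infty)$. For a small $\eta>0$, put
\[
\bar h_t(x)\coloneqq\eta e^{2t}g(e^{-t}|x|).
\]
This function vanishes on $B_{e^t}$, and elsewhere $\bar h_t\le\eta e^t|x|$ and $|\nabla\bar h_t|\le\eta e^t$. Property (a) follows by differentiation in $t$ and by integration in polar coordinates.

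The flow is radial. In the variable $y=\log|x|$ it reads $\dot y=-\eta b(y-t)$, where $b(y)\coloneqq e^{-y}g'(e^y)$ is integrable, has bounded derivatives, and vanishes for $y\le0$. Let $K(y)\coloneqq\int_0^y(1+\eta b)^{-1}$, so that $K-\id=O(\eta)$ in $C^3(\R)$. The inverse of the flow is
\[
Y_t(y)=K^{-1}\big(K(y-t)+t\big).
\]
Hence $Y_t-\id=O(\eta)$ in $C^3(\R)$, uniformly in $t$, and $\partial_tY_t$ and $\partial_tY_t'$ are bounded. Moreover $Y_t(y)=y$ for $y\le0$, and $Y_t(y)=K^{-1}(y)$ for $y\le t$. Together with $|\bar f_t(x)|\le|x|$, this proves (d).

Let $P(y)\coloneqq\log(|x|^d\rho_0(x))$, whose first three derivatives are bounded. Then
\[
\log(\bar\rho_t/\rho_0)=P(Y_t)-P+\log Y_t' .
\]
This function is $O(\eta)$ in $C^2$ with respect to $y$, and vanishes for $y\le0$. Its gradient and Hessian in $x$ are therefore $O(\eta/\sqrt z)$ and $O(\eta/z)$. This gives (b) when $\eta$ is small enough.

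The time derivative of the same function is bounded, and vanishes on $B_{e^t}$. So the second integral in (c) is at most $C\Delta_{s,t}^2\int_{|x|\ge e^t}U_{\rho_0}\dd\rho_0\le Ce^{-(2-p)t}\Delta_{s,t}^2$. For the first integral,
\[
-\frac{\dd}{\dd s}\int\bar h_t\dd\bar\rho_s=\int\nabla\bar h_t\cdot\nabla\bar h_s\dd\bar\rho_s ,
\]
and the integrand is nonnegative. For $s\in[t,t+1]$, this is at least $\frac34\eta^2e^{2t}\rho_0(\{|x|\ge2e^{t+1}\})\ge3c_0\delta_t$ for a suitable $c_0>0$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
The lower bound is immediate. By gluing, there is a coupling $\pi$ of $\nu$ with itself such that $\int|y-f(x)|^2\dd\pi=\W_2^2(\nu,f_*\nu)$. This integral is weakly continuous on such couplings, as one sees by approximating $f$ in $L^2(\nu)$ by bounded continuous maps. So it suffices to approximate $\pi$ weakly by graphs of elements of $\cG(\nu)$.

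Take a large cube $Q$. Keep $\pi$ on $Q\times Q$, use the diagonal coupling outside $Q$, and couple the small remaining masses in $Q$ arbitrarily. As $\nu$ has no atoms, the resulting coupling on $Q\times Q$ is a weak limit of graphs of maps preserving $\nu|_Q$. The Knothe--Rosenblatt map is a smooth diffeomorphism from $Q$ onto the unit cube that sends $\nu|_Q$ to a multiple of the Lebesgue measure. It sends the fields with $\Div(\nu\xi)=0$ onto the divergence-free fields. We conclude by \ref{q:bg}, after approximating time-dependent fields by fields that are piecewise constant in time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Put $A(t)\coloneqq\|\sigma\|_\infty/m(t)$ and $\underline\sigma(t)\coloneqq\min_{[0,t+1]}\sigma$. Choose a smooth nondecreasing $M\ge1$ such that
\[
M(t/2)\ge\max\big(A(t),\,4e^{A(t)}K(t)/\underline\sigma(t)\big),
\]
and let $\lambda(t)\coloneqq\exp(-\int_0^tM)$. If $s-t\ge A(t)/M(t)$, then
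\[
\int_t^s\lambda\sigma\le\lambda(t)\|\sigma\|_\infty/M(t)\le\lambda(t)m(t)\Delta_{s,t},
\]
and the first assumption gives the claim. Otherwise $s\le t+1$, and by the second assumption it suffices to check that
\[
\int_t^s\Big(1-\frac{\lambda(r)}{\lambda(t)}\Big)\sigma(r)\dd r\ge K(t)(s-t)^2 .
\]
For $t\le r\le s$, we have $1-\lambda(r)/\lambda(t)\ge1-e^{-M(t)(r-t)}\ge e^{-A(t)}M(t)(r-t)$. For $s\le r\le t$, we have $\lambda(r)/\lambda(t)-1\ge\int_r^tM\ge\frac12M(t/2)(t-r)$. In both cases the inequality follows by integration and the choice of $M$.
\end{proof}

\end{document}
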